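# The Cost of Heterogeneous Covariances in Conditional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conditional linear regression we seek a Disjunctive Normal Form (DNF) condition that covers a $\mu$ fraction of the data, together with a linear model in $d$ variables that fits there. We determine how the cost of this task depends on the heterogeneity $S$ of the condition: the root-mean-square spectral deviation of the covariances of its terms, relative to their average. The exponent of $d$ is
$$\theta=\frac{\ln(1/\mu)}{\ln(1+S^{-2})}.$$
For fixed $S$, time $d^{\theta}$ suffices up to polynomial factors, and time $d^{(1-\epsilon)\theta}$ does not, under the Strong Exponential Time Hypothesis. For integer $\theta$, the number of candidate subspaces has order $d^\theta$, unconditionally. A second construction satisfies the hypotheses of Juba and Liang (2021) and requires quasi-polynomial time under the Exponential Time Hypothesis, even with Gaussian terms and arbitrarily small $S$. Under that hypothesis, their polynomial time guarantee cannot hold without a restriction on the covariances.

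## 1 INTRODUCTION

A data set with no good linear model may still contain a sizable subpopulation that has one. Conditional linear regression asks us to find such a model along with a DNF formula that says where it applies. Each term of the formula selects a subset of the data, and these subsets may look quite different from one another. In particular, a term may reveal only some directions of the model, so that several terms must be combined before it is determined. In this work, we ask how expensive that search has to be.

The task is due to Juba (2017). He and Hainline et al. (2019) gave algorithms for sparse models. Calderon et al. (2020) handled dense models, provided that the covariance of each term is close in spectral norm to that of the whole condition. For a condition with $t$ terms and probability $\mu$, they allow a deviation of about $\sqrt\mu/(t\log(1/\mu))$ times the strong convexity of the loss. They asked whether such an assumption is needed.

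Juba and Liang (2021) pointed out that the assumption fails in natural situations. Near a curved manifold, for example, each term has a nearly singular covariance concentrated on its own tangent space. They proposed a sum-of-squares algorithm and claimed arbitrary accuracy in fixed polynomial time, assuming only moment bounds on the condition as a whole. This would mean that heterogeneity has no effect on the exponent of the running time.

### 1.1 Our Contribution

We show that heterogeneity determines this exponent, and we compute it. A simple algorithm guesses a few terms of the condition and fits them by least squares. It takes time $d^\theta$ up to polynomial factors. Our main result is that, under the Strong Exponential Time Hypothesis (SETH), $\theta$ cannot be replaced by $(1-\epsilon)\theta$, for any $S>0$. For Juba and Liang's reformulation of the task as subspace recovery, the same exponent governs the length of the output list, with no complexity assumption.

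Juba and Liang also assume that the covariance of the condition is a projection matrix. This is a real restriction, since an algorithm cannot whiten a subpopulation that it has not yet found. We therefore give a second construction that satisfies this assumption and their moment assumptions. Under the Exponential Time Hypothesis (ETH), it requires quasi-polynomial time for every fixed $S>0$. It also shows that when $S\le\mu^\delta$, the best polynomial running time has degree $\Theta(1/\delta)$. This answers the question of Calderon et al. in the direction opposite to Juba and Liang.

We do not contradict the error bound $O(1/\mu)$ in the statement of their Theorem 3.2, which carries no information for hyperplanes. We do contradict, unconditionally, the bound at the end of its proof, which tends to zero with the sample size. Under ETH we also contradict the regression guarantee drawn from that bound. One gap is in the proof of their Lemma 3.6, which identifies the target projection with an average over the terms selected by the program. Those need not be the terms of the target condition.

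### 1.2 Related Work

The closest lower bounds concern list-decodable estimation from individual points. Karmalkar et al. (2019) showed that regression on the hypercube can require a list of length $d$, and our first construction shares their idea of hiding a coordinate. Raghavendra and Yau (2020) gave superpolynomial list sizes for subspace recovery. Diakonikolas et al. (2021) proved statistical query lower bounds for Gaussian regression, and Hardt and Moitra (2013) proved conditional hardness for robust subspace recovery. These results do not address data grouped into terms with similar covariances, each of which can be sampled at will.

Another related line of work is regression from batches (Das et al., 2023; Jain et al., 2023; Diakonikolas et al., 2025). There the batches of a subpopulation have the same distribution, or nearly so, and the difficulty is that they are small. Our lower bounds hold even if the distribution of every term is given exactly.

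Several of our tools are borrowed. Splitting a truth assignment into blocks, with one coordinate for each setting of each block, is standard in fine-grained complexity (Pătraşcu and Williams, 2010). Our second construction uses the stabilizer states of quantum coding theory (Gottesman, 1997). The flat spectrum of the average stabilizer test was used for state verification by Pallister et al. (2018). Our algorithm is RANSAC (Fischler and Bolles, 1981) applied to terms, and its analysis adapts that of the randomized Kaczmarz method (Strohmer and Vershynin, 2009).

## 2 PRELIMINARIES

Examples $(x,y,z)$ are drawn from a distribution $\mathcal D$, where $x$ is a Boolean vector, $y\in\mathbb R^d$, and $z\in\mathbb R$. We write $\xi=(y,z)$. Following the preprocessing in the earlier works, we assume that the $m$ terms are disjoint, and that each example lies in one of them.

Term $j$ has probability $p_j$, second moment matrix $\Sigma_j=\mathbb E[\xi\xi^\top\mid j]$, and loss $f_j(v)=\mathbb E[(\langle v,y\rangle-z)^2\mid j]$. A *condition* $c$ is a set of terms, and $j\sim c$ denotes a term of $c$ drawn with probability proportional to $p_j$. We put $\Sigma_c=\mathbb E_{j\sim c}\Sigma_j$ and $f_c=\mathbb E_{j\sim c}f_j$, and let $\Pi_c$ be the orthogonal projection onto the range of $\Sigma_c$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

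In our constructions $x$ is the indicator vector of the term. Every condition is then a 1-DNF, and every formula in $x$ selects a condition. Our terms are *Gaussian*: $\xi$ is a centered, possibly singular, Gaussian on each. An intercept can therefore only increase the loss.

**Definition 2.1 (Heterogeneity).** For $j\in c$ let $A_j=\Sigma_c^{-1/2}\Sigma_j\Sigma_c^{-1/2}$, with the inverse taken on the range of $\Sigma_c$. The heterogeneity of $c$ is
$$S(c)=\big\|\mathbb E_{j\sim c}(A_j-\Pi_c)^2\big\|^{1/2}.$$

For $t$ equally likely terms, this is $t^{-1/2}$ times the spectral norm of the stacked deviations. Calderon et al. use the same expression for the unwhitened predictors, maximized over subcollections of terms. We return to the worst-case deviation in Section 4.

**Definition 2.2 (Conditional Linear Regression).** We are given examples from $\mathcal D$ and parameters $\mu,\gamma\in(0,1)$, $S>0$, $\sigma\ge0$ and $B\ge1$, where $\mathbb E[\|\xi\|^4\mid j]\le B^4$ for every $j$. We are promised a condition $c^*$ with $\Pr[c^*]\ge\mu$ and $S(c^*)\le S$. On $c^*$, the response is $\langle v^*,y\rangle$ plus $N(0,\sigma^2)$ noise independent of $(x,y)$, where $\|v^*\|\le B$. With probability $2/3$, we must find $c$ and $v$ with
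$$\Pr[c]\ge(1-\gamma)\mu,\qquad f_c(v)\le\sigma^2+\gamma.$$
The *size* of the instance is $L=mdB/(\mu\gamma)$.

Our hard instances have $\sigma=0$. By rescaling $\gamma$, our lower bounds therefore also cover algorithms that lose a polynomial factor in the loss, as the earlier algorithms do. Real numbers are read to polynomially many bits.

**Definition 2.3 (Regular Condition).** A condition $c$ is *regular* if, given $c$, the vector $\xi$ has mean zero and covariance $\Sigma_c=\Pi_c$, and
$$\operatorname{Var}(\xi^\top Q\xi)\le 9\|\Pi_cQ\Pi_c\|_F^2\quad\text{for every matrix }Q.$$

A regular condition satisfies the hypotheses of Theorem 3.2 of Juba and Liang. The displayed inequality is bounded variance in the sense of Bakshi and Kothari (2021). It has a degree-2 sum-of-squares proof because it compares two quadratic forms in $Q$. The degree-2 case of hypercontractivity, which is the case that theorem uses, bounds a variance by a second moment and holds automatically.

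The next notion shows that our first construction does not exploit heavy higher moments.

**Definition 2.4 (Product-like Condition).** A condition is *$r$-product-like* if, given it, $\xi$ is a fixed linear image of a mixture of random vectors of the following kind: the coordinates are $r$-wise independent, symmetric, of variance one, and subgaussian with variance proxy $1+S^2$.

We use the hypotheses of Impagliazzo and Paturi (2001) for bounded-error randomized algorithms. ETH states that for some $\epsilon_0>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\epsilon_0\nu})$. SETH states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\epsilon)\nu})$.

**Lemma 2.5 (Heterogeneity Under Linear Maps).** Replacing $\xi$ by $R\xi$, for a fixed matrix $R$, does not increase $S(c)$.

*Proof.* Let $U=(R\Sigma_cR^\top)^{-1/2}R\Sigma_c^{1/2}$. Then $UU^\top$ is a projection, so $\|U\|\le1$. The deviation $X_j=A_j-\Pi_c$ becomes $UX_jU^\top$, and $(UX_jU^\top)^2\preceq UX_j^2U^\top$. Averaging over $j$ gives the claim. ∎

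## 3 RESULTS

### 3.1 Main theorems

Recall that $\theta=\ln(1/\mu)/\ln(1+S^{-2})$.

**Theorem 3.1 (Running Time).**

(a) Conditional linear regression can be solved with $\mathrm{poly}(L,S)$ examples in time $(16(d+1))^\theta\,\mathrm{poly}(L,S)$. For fixed $S$, this is $d^\theta L^{O(1)}$.

(b) Assume SETH, and fix $S>0$, $\epsilon\in(0,1)$, $r\ge2$ and any function $F$. The task cannot be solved in time $F(\mu)\,d^{(1-\epsilon)\theta}L^{O(1)}$. This holds even if $\sigma=0$, the terms are Gaussian, and $c^*$ is $r$-product-like.

**Theorem 3.2 (Number of Subspaces).** Call a condition admissible if $\Pr[c]\ge\mu$ and $S(c)\le S$.

(a) In any distribution, the admissible conditions have at most $2\mu^{-1}(16(d+1))^\theta$ distinct projections $\Pi_c$.

(b) Fix $r\ge4$, and fix $S,\mu$ such that $S^2/(1+S^2)$ is a dyadic rational and $\theta$ is a positive integer. For every $d=\theta2^n$ there is a distribution with $O(d^{2r})$ Gaussian terms that has $(d/\theta)^\theta$ admissible conditions whose projections are at pairwise Frobenius distance at least $\sqrt2$. These conditions are $r$-product-like, and they are regular if $S\le1$.

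The distribution in (b) does not depend on which condition is the target. Hence a list that comes within distance less than $1/\sqrt2$ of the target with probability $0.99$ must have expected length at least $0.99(d/\theta)^\theta$, however many examples are drawn.

**Theorem 3.3 (Regular Instances).** Assume ETH. Consider instances in which $\sigma=0$, the terms are Gaussian, $c^*$ is regular, and $\Sigma_j\preceq(1+S^2)\Sigma_{c^*}$ for every $j\in c^*$.

(a) For every fixed $S>0$, these instances cannot be solved in time $L^{o(\log L)}$.

(b) There is a constant $c_0>0$ such that, for every sufficiently small $\delta>0$, those with $S\le\mu^\delta$ cannot be solved in time $O(L^{c_0/\delta})$.

If $S\le\mu^\delta$ then $\theta\le1/(2\delta)$. So Theorem 3.1(a) matches both parts of Theorem 3.3 up to a constant factor in the exponent.

### 3.2 Encoding a formula in the terms

Both constructions start from a distribution with one candidate condition for each assignment $a$ to $\nu$ Boolean variables. We then modify the terms so that only the satisfying assignments keep their full probability.

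Fix $\beta\in(0,1)$. A *test family* is a finite indexed family of positive semidefinite matrices, called tests. Each assignment $a$ has an associated projection $\Pi_a$, and *passes* exactly a $\mu_0$ fraction of the tests. We require the following property.

> $(\star)$ There is an orthonormal basis, depending only on $a$, in which $\Pi_a$ and all tests passed by $a$ are diagonal. Let $T$ be a uniformly random test passed by $a$. Where $\Pi_a$ has diagonal entry $0$, so does $T$. Every other diagonal entry of $T$ is $0$ with probability $\beta$, and is $1/(1-\beta)$ otherwise.

For such a random $T$,
$$\mathbb E\,T=\Pi_a,\qquad \mathbb E(T-\Pi_a)^2=\frac{\beta}{1-\beta}\,\Pi_a.\tag{1}$$

Let $\Phi$ be a list of $M$ constraints, each on a specified set of exactly $k$ variables. Let $\mathrm{val}(a)$ be the fraction satisfied by $a$, and let $\mathrm{val}(\Phi)=\max_a\mathrm{val}(a)$. For each constraint $\psi$ and each setting $\alpha$ of its variables, we will choose a projection $P_{\psi,\alpha}$. It is zero if $\alpha$ violates $\psi$. Otherwise, its range contains $\ker\Pi_a$ for every $a$ that extends $\alpha$.

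The terms are the triples $j=(T,\psi,\alpha)$, all equally likely. On term $j$ we draw
$$\zeta\sim N(0,C_j),\qquad C_j=PTP+I-P,\qquad P=P_{\psi,\alpha},$$
and $\xi$ is a fixed linear function of $\zeta$. Let $c_a$ consist of the terms for which $a$ passes $T$, $a$ extends $\alpha$, and $\alpha$ satisfies $\psi$. With $\mu=2^{-k}\mu_0$, we have $\Pr[c_a]=\mu\,\mathrm{val}(a)$.

**Lemma 3.4 (Constraints Preserve the Covariance).** Suppose that $a$ satisfies $\Phi$. For $j\in c_a$,
$$C_j-\Pi_a=P(T-\Pi_a)P\qquad\text{and}\qquad C_j\preceq\Pi_a/(1-\beta).\tag{2}$$
Moreover, $\mathbb E_{j\sim c_a}C_j=\Pi_a$ and $S(c_a)^2\le\beta/(1-\beta)$.

*Proof.* Since $P$ fixes $\ker\Pi_a$, we have $P(I-\Pi_a)P=I-\Pi_a$. Equivalently, $P\Pi_aP+I-P=\Pi_a$, which gives the identity in (2). The inequality holds because $C_j\preceq I/(1-\beta)$ and $C_j$ annihilates $\ker\Pi_a$.

Given $c_a$, the test $T$ is independent of $P$. So (1) and (2) give $\mathbb EC_j=\Pi_a$ and
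$$\mathbb E(C_j-\Pi_a)^2\preceq\mathbb E\,P(T-\Pi_a)^2P\preceq\frac{\beta}{1-\beta}I.$$
Lemma 2.5 transfers this bound from $\zeta$ to $\xi$. ∎

**Lemma 3.5 (From Regression to Satisfiability).** Suppose that the promise of Definition 2.2 holds with $\sigma=0$ whenever $\Phi$ is satisfiable. Suppose also that for some $\tau\in(0,1]$, every $v$ and every nonempty $c$ satisfy
$$f_c(v)\ge\tau\left(1-\frac{\mu\,\mathrm{val}(\Phi)}{\Pr[c]}\right).\tag{3}$$
Then one run of a conditional linear regression algorithm with $\gamma=\tau/(4M)$ decides $\Phi$, with a $\mathrm{poly}(L)$ factor of overhead.

*Proof.* Simulate the examples and run the algorithm up to its time bound. Compute $\Pr[c]$ and $f_c(v)$ for its output, and accept if they meet the requirements. A satisfiable formula is accepted with probability at least $2/3$. If $\Phi$ is unsatisfiable and $\Pr[c]\ge(1-\gamma)\mu$, then (3) gives
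$$f_c(v)\ge\tau\left(1-\frac{1-1/M}{1-1/(4M)}\right)\ge\frac{3\tau}{4M}>\gamma,$$
so we reject. ∎

### 3.3 First construction: the exact exponent

Let $\beta$ be a dyadic rational. Choose a group $G=\mathbb Z_2^e$ and a subset $J$ with $|J|=\beta|G|$. Split an assignment of $\nu=Kn$ bits into blocks $a_1,\dots,a_K\in\{0,1\}^n$. The coordinates of $\zeta$ are indexed by $\Omega=[K]\times\{0,1\}^n$, and $\Pi_a$ sets the $K$ coordinates $(b,a_b)$ to zero.

Take a $2r$-wise independent family of functions $g:\Omega\to G$ with uniform values. Polynomials of degree less than $2r$ over a binary field, with outputs truncated to $e$ bits, give such a family of size at most $(2\max(|\Omega|,|G|))^{2r}$. For each $g$ and each $t\in G^K$, let
$$Z=\{(b,u)\in\Omega: g(b,u)+t_b\in J\}.$$
The corresponding test is the diagonal matrix with entries $0$ on $Z$ and $1/(1-\beta)$ elsewhere. The assignment $a$ passes it if $(b,a_b)\in Z$ for every $b$.

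**Lemma 3.6 (Hashing Tests).** These tests form a test family with $\mu_0=\beta^K$. Given that $a$ passes, the events $(b,u)\in Z$ with $u\ne a_b$ are $r$-wise independent, and each has probability $\beta$.

*Proof.* For each $g$, the values $t'_b=g(b,a_b)+t_b$ are independent and uniform. So $a$ passes with probability $\beta^K$, and $g$ is independent of $t'$. The event $(b,u)\in Z$ says that $g(b,u)-g(b,a_b)+t'_b\in J$. Any $r$ of these differences involve at most $2r$ values of $g$, and each involves a value $g(b,u)$ that occurs in no other. They are therefore independent and uniform. Property $(\star)$ follows in the standard basis. ∎

*Proof of Theorem 3.2(b).* Take $\beta=S^2/(1+S^2)$ and $K=\theta$, so that $\beta^K=\mu$. Use the tests themselves as equally likely terms, with $y\sim N(0,T)$ and $z=0$.

By (1), the tests passed by $a$ form an admissible condition on which $y$ has covariance $\Pi_a$. There are $2^{nK}=(d/\theta)^\theta$ assignments, and any two of their projections differ in at least two diagonal entries. By Lemma 3.6, the conditions are $r$-product-like.

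The coordinates of $y$ in the range of $\Pi_a$ are 4-wise independent and symmetric, with variance $1$ and fourth moment $3(1+S^2)$. For symmetric $Q=\Pi_aQ\Pi_a$, it follows that
$$\operatorname{Var}(y^\top Qy)=2\sum_{i\ne i'}Q_{ii'}^2+(2+3S^2)\sum_iQ_{ii}^2.$$
This gives regularity when $S\le1$. ∎

We now add a formula. If $\alpha$ satisfies $\psi$, let $P_{\psi,\alpha}$ keep the coordinates $(b,u)$ for which $u$ agrees with $\alpha$ on the variables of $\psi$ in block $b$. Its range contains $\ker\Pi_a$ whenever $a$ extends $\alpha$. Define
$$y_{b,u}=\zeta_{b,u}-\zeta_{b,0}\quad(u\ne0),\qquad z=-\sum_b\zeta_{b,0}.$$
Then $d=K(2^n-1)$. The residual $\langle v,y\rangle-z$ equals $\langle w,\zeta\rangle$, where $w$ is the unique extension of $v$ to $\Omega$ with $\sum_uw_{b,u}=1$ for every $b$.

If $a$ satisfies $\Phi$, the indicator vector of $\{(b,a_b):b\in[K]\}$ is such a $w$, and it lies in $\ker\Pi_a$. By Lemma 3.4, it has zero loss on $c_a$. Given $c_a$ and $\psi$, the remaining coordinates of $\zeta$ are $r$-wise independent and have variance one. Each is a mixture of centered Gaussians of variance at most $1/(1-\beta)$. Thus $c_a$ is $r$-product-like whenever $\beta/(1-\beta)\le S^2$.

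**Lemma 3.7 (Soundness of the Hashing Tests).** Inequality (3) holds with $\tau=2^{-n}$.

*Proof.* Fix $v$ and its extension $w$. By Cauchy–Schwarz, $\sum_uw_{b,u}^2\ge2^{-n}$ for each $b$. Draw a random assignment by choosing $a_b=u$ with probability proportional to $w_{b,u}^2$.

The matrix $C_j$ is diagonal, and its nonzero entries are at least $1$. Let $Z_j$ be the set of coordinates where its diagonal vanishes. Then $j\in c_a$ exactly when $(b,a_b)\in Z_j$ for all $b$. Therefore
$$f_j(v)\ge\sum_{(b,u)\notin Z_j}w_{b,u}^2\ge2^{-n}\sum_b\Pr_a[(b,a_b)\notin Z_j]\ge2^{-n}\Pr_a[j\notin c_a].$$
Now average over $j\sim c$, using that $\Pr[c_a]\le\mu\,\mathrm{val}(\Phi)$ for every $a$. ∎

*Proof of Theorem 3.1(b).* Suppose that such an algorithm exists. Choose a dyadic $\beta\le S^2/(1+S^2)$ with
$$\ln(1/\beta)\le(1+\epsilon/4)\ln(1+S^{-2}).$$
Given $k$, let $K$ be a large constant. Apply the construction to a $k$-CNF, padded to $\nu=Kn$ variables. Then $\mu=2^{-k}\beta^K$ is a constant, and for large $K$,
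$$\theta=\frac{K\ln(1/\beta)+k\ln2}{\ln(1+S^{-2})}\le(1+\epsilon/2)K.$$

For satisfiable formulas, the promise holds with $B=O(\sqrt d)$. We have $M=\mathrm{poly}(n)$, $m=O(2^{2rn}M)$ and $1/\gamma=4M2^n$, so $L=O(2^{(2r+3)n})$. By Lemmas 3.5 and 3.7, we decide the formula in time
$$O\big(2^{(1-\epsilon/2)Kn+c_1n}\big),$$
where $c_1$ does not depend on $k$ or $K$. For $K\ge4c_1/\epsilon$ this is $O(2^{(1-\epsilon/4)\nu})$. Since $k$ was arbitrary, SETH fails. ∎

### 3.4 Second construction: regular instances

In the first construction $\ker\Pi_a$ has dimension $K$, and passing to a single response distorts the covariance. We now store the whole assignment in a kernel of dimension one. The kernel is spanned by the sign pattern of a quadratic form, and each test guesses one directional derivative of that form.

Let $\ell\ge2$ be a power of two, let $\mathbb F$ be the field with $\ell$ elements, and let $\chi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. An element $\lambda$ is determined by the function $t\mapsto\chi(\lambda t)$, and this function sums to zero unless $\lambda=0$.

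The coordinates of $\zeta$ are indexed by $u\in\mathbb F^n$, where $n\ge2$. For $a=(a_{ii'})_{i<i'}\in\mathbb F^{\binom n2}$, put
$$q_a(u)=\sum_{i<i'}a_{ii'}u_iu_{i'},\qquad w_a(u)=\chi(q_a(u)),\qquad \Pi_a=I-\ell^{-n}w_aw_a^\top.$$
Call $u$ *axial* if it has at most one nonzero entry. Then $w_a(u)=1$ for axial $u$.

Call $u$ a *variable* if $u=\omega\mathbf e_i+\mathbf e_{i'}$, where $i<i'$ and $\omega$ belongs to a fixed basis of $\mathbb F$ over $\mathbb F_2$. At such a point, $w_a(u)=\chi(a_{ii'}\omega)$. Restricting $w_a$ to the variables therefore identifies the choices of $a$ with all $\pm1$ assignments to
$$\nu=\binom n2\log_2\ell$$
variables.

There is one test for each triple $(h,\lambda,\lambda_0)\in\mathbb F^n\times\mathbb F^n\times\mathbb F$. For $t\in\mathbb F$, define the signed permutation
$$(R_tw)(u)=\chi\big(t\langle\lambda,u\rangle+t^2\lambda_0\big)\,w(u+th),$$
and let
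$$T=\frac1{2(\ell-1)}\sum_{t\in\mathbb F}(I-R_t)^\top(I-R_t).$$
Since $R_0=I$, we have $\|T\|\le2$. The assignment $a$ passes this test if, as polynomials in $u$ and $t$,
$$q_a(u+th)=q_a(u)+t\langle\lambda,u\rangle+t^2\lambda_0.\tag{4}$$

**Lemma 3.8 (Derivative Tests).** These tests form a test family with $\beta=1/\ell$ and $\mu_0=\ell^{-n-1}$. For a random test $T$ passed by $a$, and any matrix $Q$, we have $\operatorname{Var}(\operatorname{tr}QT)\le\|Q\|_F^2$.

*Proof.* For each $a$ and $h$, exactly one pair $(\lambda,\lambda_0)$ satisfies (4). This gives $\mu_0$, and shows that $h$ is uniform among the tests passed by $a$.

For $\varphi\in\mathbb F^n$, let $w_{a,\varphi}(u)=\ell^{-n/2}w_a(u)\chi(\langle\varphi,u\rangle)$. These vectors form an orthonormal basis, and $w_{a,0}$ spans $\ker\Pi_a$. By (4), and since the characteristic is two,
$$R_tw_{a,\varphi}=\chi(t\langle\varphi,h\rangle)\,w_{a,\varphi}.$$
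So $T$ is diagonal in this basis. Its entry at $\varphi$ is $0$ if $\langle\varphi,h\rangle=0$, and is $\ell/(\ell-1)$ otherwise. This proves $(\star)$.

For $\varphi\ne0$, the entry has variance $1/(\ell-1)$. Entries at proportional vectors are equal, and entries at two nonproportional vectors are independent. Write $Q$ in the same basis, and sum over the lines $\Lambda$ through the origin of $\mathbb F^n$:
$$\operatorname{Var}(\operatorname{tr}QT)=\frac1{\ell-1}\sum_\Lambda\Big(\sum_{\varphi\in\Lambda\setminus0}Q_{\varphi\varphi}\Big)^2\le\sum_\varphi Q_{\varphi\varphi}^2\le\|Q\|_F^2.\qquad∎$$

If $\alpha$ satisfies $\psi$, let $P_{\psi,\alpha}$ project onto the vectors $w$ such that
$$w(u)=w(0)\text{ for axial }u,\qquad w(u)=\alpha_uw(0)\text{ for the variables }u\text{ of }\psi.$$
This subspace contains $w_a$ whenever $a$ extends $\alpha$. Let $z=-\zeta(0)$, and let $y$ consist of the other $d=\ell^n-1$ coordinates. The residual of $v$ is $\langle w,\zeta\rangle$, where $w$ extends $v$ by $w(0)=1$.

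**Lemma 3.9 (Regularity).** If $a$ satisfies $\Phi$, then $c_a$ is regular, $S(c_a)^2\le1/(\ell-1)$, and $\Sigma_j\preceq\frac\ell{\ell-1}\Sigma_{c_a}$ for $j\in c_a$. The predictor corresponding to $w_a$ has zero loss on $c_a$.

*Proof.* The map from $\zeta$ to $\xi$ is orthogonal, so Lemma 3.4 gives everything except the variance bound. For that bound we may assume that $Q$ is symmetric and $Q=\Pi_aQ\Pi_a$. Conditioning on the term gives
$$\operatorname{Var}(\zeta^\top Q\zeta)=2\,\mathbb E\|C_j^{1/2}QC_j^{1/2}\|_F^2+\mathbb E\big(\operatorname{tr}Q(C_j-\Pi_a)\big)^2.$$
The first summand is at most $8\|Q\|_F^2$, since $\|C_j\|\le2$. By (2), the second is $\mathbb E(\operatorname{tr}PQP(T-\Pi_a))^2$. Conditioning on $P$ and applying Lemma 3.8 bounds it by $\|Q\|_F^2$. ∎

**Lemma 3.10 (Soundness of the Derivative Tests).** Inequality (3) holds with $\tau=1/(288\ell)$.

*Proof.* Fix $v$ and its extension $w$. Suppose that the term $j=(h,\lambda,\lambda_0,\psi,\alpha)$ has
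$$f_j(v)=(Pw)^\top T(Pw)+\|w-Pw\|^2<\tau.$$
Since $w(0)=1$, we have $P\ne0$, so $\alpha$ satisfies $\psi$. Every entry of $w$ is within $\sqrt\tau\le1/8$ of the corresponding entry of $Pw$. Hence $|w(u)-1|\le1/4$ for axial $u$, and $|w(u)-\alpha_u|\le1/4$ for the variables of $\psi$. In particular, $\alpha$ is given by the signs of $w$.

Next, $\|T^{1/2}w\|\le\sqrt\tau+\sqrt{2\tau}\le3\sqrt\tau$. So for every $t$,
$$\|w-R_tw\|^2\le18\ell\tau=1/16.$$
Reading this at an axial point $u$ gives
$$\operatorname{sign}w(u+th)=\chi\big(t\langle\lambda,u\rangle+t^2\lambda_0\big).$$
Taking $u=0$ determines $\lambda_0$ from $w$ and $h$, because squaring permutes $\mathbb F$. Taking $t=1$ and letting $u$ range over the $i$th axis then determines $\lambda_i$.

Thus, for each pair $(h,\psi)$, at most one of the $1/\mu$ choices of $(\lambda,\lambda_0,\alpha)$ has loss below $\tau$. There is no such choice if the assignment given by the signs of $w$, with ties broken arbitrarily, violates $\psi$. The terms with loss below $\tau$ therefore have total probability at most $\mu\,\mathrm{val}(\Phi)$, which implies (3). ∎

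*Proof of Theorem 3.3.* Apply the construction to a 3-CNF, so that $M=O(\nu^3)$. Then
$$\mu=\ell^{-n-1}/8,\qquad m=8M\ell^{2n+1},\qquad B=O(\sqrt d),\qquad 1/\gamma=O(\ell M).$$
Hence $\log L=O(n\log\ell)=O(\nu/n)$, with absolute constants. By Lemma 3.9, satisfiable formulas give instances of the required kind whenever $S^2\ge1/(\ell-1)$. By Lemmas 3.5 and 3.10, an algorithm running in time $O(L^E)$ decides the formula in time $2^{O((E+1)\nu/n)}$.

For (a), fix $\ell$ with $1/(\ell-1)\le S^2$, and take the least $n$ that accommodates the formula. If $E=o(\log L)$, then $E=o(n)$, and the running time is $2^{o(\nu)}$.

For (b), fix $n=\lfloor1/(4\delta)\rfloor$, take the least $\ell$ that accommodates the formula, and let $S=(\ell-1)^{-1/2}$. For large $\ell$ we have $S\le\mu^{1/(4n)}\le\mu^\delta$. With $E=c_0/\delta$, the running time is $2^{O((c_0+\delta)\nu)}$.

In both cases padding increases the number of variables by a factor $1+o(1)$. So ETH fails, provided in (b) that $c_0$ and $\delta$ are small enough. ∎

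### 3.5 A matching algorithm

In both test families, a random passed test misses a $\beta$ fraction of the directions. The next lemma shows that this is the slowest progress that the heterogeneity allows. Put
$$D=d+1,\qquad\kappa=1+S^2,\qquad\beta=1-1/\kappa,\qquad s=\left\lceil\frac{\ln(16D)}{\ln(1/\beta)}\right\rceil.$$
Then $s=O(\kappa\log D)$ and $\mu^{-s}\le\mu^{-1}(16D)^\theta$.

**Lemma 3.11 (A Few Terms Span the Condition).** Suppose that $S(c)\le S$, and draw $j_1,\dots,j_s\sim c$ independently. With probability at least $1/2$,
$$\sum_{i=1}^s\Sigma_{j_i}\succeq\frac1{16D}\Sigma_c.\tag{5}$$

*Proof.* Work in the range of $\Sigma_c$, where $\mathbb EA_j=I$ and $\mathbb EA_j^2\preceq\kappa I$. The matrices $X_i=I-A_{j_i}/\kappa$ then satisfy $\mathbb EX_i^2\preceq\beta I$.

Let $Y_s=I$ and $Y_{i-1}=Y_iX_i$. Since $Y_i$ is independent of $j_i$, induction gives $\mathbb E\|Y_i\|_F^2\le D\beta^{s-i}$. In particular, $\mathbb E\|Y_0\|_F^2\le1/16$. The quantity $W=\sum_{i=1}^s\|Y_iA_{j_i}^{1/2}\|_F^2$ has expectation $\sum_{i=1}^s\mathbb E\|Y_i\|_F^2\le D\kappa$. By Markov's inequality, with probability at least $1/2$ we have both $\|Y_0\|\le1/2$ and $W\le4D\kappa$.

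Telescoping gives $I-Y_0=\kappa^{-1}\sum_iY_iA_{j_i}$. On the event above, Cauchy–Schwarz shows that every unit vector $u$ satisfies
$$\frac14\le\|u-Y_0u\|^2\le\frac W{\kappa^2}\sum_iu^\top A_{j_i}u\le4D\sum_iu^\top A_{j_i}u.$$
Conjugating by $\Sigma_c^{1/2}$ gives (5). ∎

*Proof of Theorem 3.2(a).* Draw $s$ terms independently from $\mathcal D$. For any admissible $c$, with probability at least $\mu^s/2$ they all lie in $c$ and satisfy (5). In that case, $\Pi_c$ projects onto the range of $\sum_i\Sigma_{j_i}$. These events are disjoint for distinct projections, so there are at most $2\mu^{-s}$ projections. ∎

**Algorithm 1.** Let $\eta=\mu\gamma^2/(400Ds)$.

1. From $N$ examples, compute the empirical frequencies $\hat p_j$ and losses $\hat f_j$. Reset $\hat p_j$ to zero if it is below $\eta/(2m)$.
2. Draw $s$ terms independently, with probabilities proportional to $\hat p_j$. Find $v$ with $\|v\|\le B$ that minimizes the sum of their empirical losses to within $\eta$.
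3. Let $c=\{j:\hat p_j>0,\ \hat f_j(v)\le\sigma^2+3\gamma/4\}$. If $\sum_{j\in c}\hat p_j\ge(1-\gamma/2)\mu$, output $(c,v)$. Otherwise return to step 2, for at most $\lceil12\mu^{-s}\rceil$ rounds.

*Proof of Theorem 3.1(a).* A retained term has at least $\eta N/(2m)$ examples. Given the term labels of the sample, its empirical second moment matrix has expected squared Frobenius error at most $2mB^4/(\eta N)$. By Chebyshev's inequality, $N=\mathrm{poly}(m,B,1/\eta)$ therefore ensures the following with probability $0.9$:

- $\sum_j|\hat p_j-p_j|\le\eta$;
- $|\hat f_j(v)-f_j(v)|\le\eta$ for every retained $j$ and every $\|v\|\le B$.

Assume both. Any output then meets the requirements of Definition 2.2.

Let $\mu_*=\Pr[c^*]$. By Lemma 3.11, the tuples from $c^*$ that satisfy (5) have measure at least $\mu_*^s/2$ under $p$. Replacing each $p_j$ by $\min(p_j,\hat p_j)$ removes at most $\mu_*^s-(\mu_*-\eta)^s\le\mu_*^s/4$ of this measure. So each round draws such a tuple with probability at least $\mu^s/4$, and the allotted rounds contain one with probability at least $1-e^{-3}$.

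Consider such a round, and let $u=(v-v^*,0)$. For $j\in c^*$ we have $f_j(v)=\sigma^2+u^\top\Sigma_ju$. The choice of $v$ gives $\sum_iu^\top\Sigma_{j_i}u\le3s\eta$, so (5) yields
$$u^\top\Sigma_{c^*}u\le48Ds\eta\le\gamma^2/8.$$
By Markov's inequality, all but a $\gamma/4$ fraction of $c^*$ has $f_j(v)\le\sigma^2+\gamma/2$. The condition in step 3 thus has empirical weight at least $(1-\gamma/4)\mu-\eta\ge(1-\gamma/2)\mu$, and the algorithm produces an output.

Each round solves a convex quadratic problem over a ball, which takes polynomial time. This gives the stated running time. For fixed $S$, the factor $(16D/d)^\theta\le32^\theta$ is polynomial in $1/\mu$. ∎

## 4 DISCUSSION AND FUTURE DIRECTIONS

We have found the exponent that heterogeneous covariances impose on conditional linear regression with disjoint terms. The same arguments locate the threshold for the worst-case deviation $\Delta=\max_{j\in c^*}\|A_j-\Pi_{c^*}\|$. If $\Delta<1$, every term of $c^*$ satisfies $\Sigma_j\succeq(1-\Delta)\Sigma_{c^*}$. Algorithm 1 with $s=1$, and with $\eta$ scaled by $1-\Delta$, then takes time polynomial in $L$ and $1/(1-\Delta)$. The instances constructed for Theorem 3.3 have $\Delta\le1$. So under ETH, in this noise model, the permitted deviation can be raised to any constant below $1$, but not to $1$.

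Three questions remain. First, for regular instances we have the exponent only up to a constant factor. The second construction stores $2^\nu=d^{(1/2-o(1))\theta}$ assignments when $S^2=1/(\ell-1)$ is fixed, and we do not know whether the factor $1/2$ is inherent. Second, the running time bound of Theorem 3.1(b) controls higher moments, while that of Theorem 3.3 has a projection as its covariance. We do not have both properties at once. Third, our reductions require coverage $(1-\gamma)\mu$ for an inverse polynomial $\gamma$, as in the guarantees of the earlier works. It would be useful to know the exact exponent when covering $\mu/2$ of the data is enough.
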